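# Networked Multi-task Learning with an Unknown Task Graph: Oracle Accuracy in Polynomial Time from About $\sqrt p$ Samples per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ nodes must estimate $N$ linear models of dimension $p$. The relationship between the tasks is unknown, and the noise is correlated across nodes. We show that $\sqrt p\,\mathrm{polylog}(Np)$ observations per node suffice to learn, in polynomial time, as accurately as if the best task graph were known. The method is a bi-level program whose convex outer problem selects the least favorable task covariance compatible with the data. For isotropic Gaussian designs, arbitrary bounded tasks and arbitrarily dependent noise, each node matches the networked gradient flow that is best for that node, over all directed, signed and time-varying graphs. For heterogeneous designs, common noise and Gaussian tasks with a diagonally dominant precision matrix, each node attains its Bayes risk up to a vanishing term. A lower bound for low-degree polynomials indicates that $\sqrt p$ cannot be improved in the first result.

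## I. Introduction

Sensor arrays, hospitals and mobile devices collect data at many sites, and a single site often has too few observations to fit its own model. Multi-task learning (MTL) lets sites with related models borrow from one another. Known relationships can be encoded in a graph, and the resulting regularized problem can be solved over a network [2], [3].

In practice the relationships must be learned as well. A standard approach estimates a task covariance jointly with the models [4]–[6]. Hong and Garcia [1] formulate this as a bi-level problem for heterogeneous data with common noise, and point to the difficulty of the case $N>p$. They bound the errors of their iterates, but do not compare them with those of an estimator that knows the task relationship. We study that comparison: *how many observations does a node need before an efficient method does as well as if the best task graph had been given?*

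Existing answers need either abundant data or strong structure. Wan and Vlaski [7] estimate a task Laplacian from converged local models when $p\gg N$, and follow its error through the learning dynamics in [8]. Soloff, Guntuboyina and Jordan [9] estimate sign-constrained precision matrices when $N\gg p$, but from direct observations of the field. Few-sample guarantees are available when the tasks form a finite mixture [10] or share a subspace [11].

The closest work is that of Blanchard, Fermanian and Marienwald [12]. They obtain guarantees for each task by combining empirical means with data-driven scalar weights. In regression with fewer observations than parameters, such combinations can have constant risk while the best graph has vanishing risk (Section IV).

We show that about $\sqrt p$ observations per node are enough, with no sparsity, clustering or rank assumption. At this sample size a node on its own learns almost nothing. To our knowledge, no earlier polynomial-time method competes with all task graphs from $o(p)$ observations per node. The key fact is that the risk of any *stable* linear estimator is Lipschitz in the entries of the task covariance, with a constant that does not grow with $N$ or $p$. Networked gradient dynamics are stable on every graph, so the graph never has to be recovered.

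Several ingredients are borrowed. Moment estimates of norms and inner products from about $\sqrt p$ observations appear in [10], [13], [14]. Least favorable covariances are classical in robust filtering [15]. The proofs use Maurey's factorization and sampling arguments [16], [17], and the lower bound uses the low-degree method [18].

Section II describes the model and the algorithms. Section III states the guarantees, and Section IV works out an example. Proofs are collected in the Appendix.

## II. Data and Processing Model

### A. Data Model

Let $N,p\ge2$ and $L=\log(Np)$. Node $j$ has collected $n_j$ observations
$$y_j=X_jw_j+e_j .\tag{1}$$
The rows of $X_j$ are i.i.d. $N(0,\Psi_j)$, where $\Psi_j$ is known and $\rho^{-1}I\preceq\Psi_j\preceq\rho I$ for a known $\rho\geq 1$. The designs are independent of each other, of $W=[w_1,\dots,w_N]$ and of the noise. We treat two settings.

**Setting A (arbitrary tasks and noise).** Here $\Psi_j=I$. The tasks and the noise vectors are deterministic, with $\|w_j\|\le1$. The noise levels $\sigma_j^2=\|e_j\|^2/n_j$ are unknown. We are given an effective sample size $n\le p$ such that
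$$n\le n_j/(1+\sigma_j^2)\quad\text{for all }j.$$
By conditioning, this covers random noise with any dependence across nodes.

**Setting B (Gaussian tasks and common noise).** This is a centered version of the model in [1]. Here $n_j=n\le p$, and the rows of $W$ are i.i.d. $N(0,\Theta^{-1})$ with $\Theta$ unknown. The matrix $\Sigma^*=p\Theta^{-1}=\mathbb E\,W^\top W$ has diagonal entries at most $1/2$. The noise is
$$e_j=\varepsilon_j+\Lambda_j\xi,$$
where $\varepsilon_1,\dots,\varepsilon_N,\xi$ are standard normal vectors, independent of each other and of $W$. Known unequal noise levels can be absorbed by rescaling.

The loadings $\Lambda_j$ are known. Let $\Pi$ be the orthogonal projection onto the column space of the stacked loadings. We assume that its diagonal blocks satisfy
$$\operatorname{tr}\Pi_{jj}\le\rho\, n/p.\tag{2}$$
This holds when there is no common noise. It also holds for diagonal loadings of comparable size when $N\ge p$, however strong the common noise is.

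### B. Task Relationship Model

A matrix $Q$ is *diagonally dominant* if $Q_{jj}\ge\sum_{l\ne j}|Q_{jl}|$ for all $j$. The symmetric ones are exactly the nonnegative combinations of the penalties $\|w_j-w_l\|^2$, $\|w_j+w_l\|^2$ and $\|w_j\|^2$. In Setting B, we assume that $\Theta$ is diagonally dominant.

A task graph can be used in two ways. The first is regularized least squares, the inner problem of [1], with weights $h_j>0$:
$$W^{h,\Theta}=\arg\min_{Z=[z_1,\dots,z_N]}\ \sum_jh_j\|y_j-X_jz_j\|^2+\operatorname{tr}(Z\Theta Z^\top).\tag{3}$$
The second is a *network flow with horizon $\tau$*, which outputs $z_i(\tau)$, where
$$\dot z_j=\frac{\mu_j(t)}{n_j}X_j^\top(y_j-X_jz_j)-\sum_lQ_{jl}(t)z_l,\qquad z(0)=0.\tag{4}$$
The rates $\mu_j(t)\in[0,1]$ and the diagonally dominant matrices $Q(t)$ are piecewise continuous. The graph may be directed, dense and arbitrarily heavily weighted. In Setting A it may be chosen with knowledge of $W$ and $e$, but not of the designs.

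### C. A Bi-level Formulation of MTL

Fix a target node $i$. A *linear rule* is an estimate $Ay=\sum_jA_jy_j$ whose matrices depend on the designs. Put $B_j=A_jX_j-\delta_{ij}I$, and define
$$M(A)_{jl}=\frac1p\operatorname{tr}(B_j^\top B_l),\qquad r(A;\Sigma,s)=\langle M(A),\Sigma\rangle+\sum_js_j\|A_j\|_F^2.\tag{5}$$
At a fixed design, $r$ is the mean squared error when the rows of $W$ are i.i.d. $N(0,\Sigma/p)$ and the noise is independent with variances $s_j$.

For $s_j>0$, the *inner problem* is $A(\Sigma)=\arg\min_Ar(A;\Sigma,s)$. If $\Sigma$ is invertible, its solution is column $i$ of (3), with $h_j=1/s_j$ and $\Theta=p\Sigma^{-1}$.

Given an estimate $\hat S$ of $S=W^\top W$, the *outer problem* is
$$\max_{\Sigma\in\mathcal K}\ \phi(\Sigma):=r(A(\Sigma);\Sigma,s),\qquad \mathcal K=\{\Sigma\succeq0:\ \max_{j,l}|\Sigma_{jl}-\hat S_{jl}|\le\eta\}.\tag{6}$$
The function $\phi$ is a minimum of affine functions, so it is concave. Its gradient is $M(A(\Sigma))$. To *solve* (6) means to find $\hat\Sigma\in\mathcal K$ such that $\hat A=A(\hat\Sigma)$ satisfies
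$$\langle M(\hat A),\Sigma-\hat\Sigma\rangle\le\epsilon\quad\text{for all }\Sigma\in\mathcal K.\tag{7}$$

### D. Algorithms

*1) At a local learner.* From $m_j$ pilot rows $(X_j^0,y_j^0)$, node $j$ computes
$$g_j=\Psi_j^{-1}X_j^{0\top}y_j^0/m_j,\qquad \nu_j=\|y_j^0\|^2/m_j .$$

*2) At the messenger.* As in [1], a designated node handles the outer problem. It receives the nodes' regression statistics and forms
$$\hat S_{jl}=g_j^\top g_l-\delta_{jl}\,\nu_j\operatorname{tr}(\Psi_j^{-1})/m_j.\tag{8}$$
It then solves one program for each target node. Below, $C_0$ is a sufficiently large constant.

**Algorithm 1 (Setting A).** Let $\epsilon=(pL/n^2)^{1/4}$ and $\eta=C_0\epsilon$.

1. Each node multiplies $(X_j,y_j)$ on the left by an independent Haar orthogonal matrix. The first $m_j=\lceil\epsilon n_j\rceil$ rows form the pilot. The others are the working rows.
2. Compute (8), and set $s_j=(\nu_j-\hat S_{jj})_++\eta(1+\nu_j)$.
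3. Solve (6) for the working rows, and apply $\hat A$ to their responses.

**Algorithm 2 (Setting B).** Let $\epsilon=(pL/n^2)^{1/5}$, $\eta=C_0\epsilon^{5/2}$, $\tau_0=C_0L^2$ and $s=\mathbf 1$.

1. Replace $y$ by $(I-\Pi)y$. Compute (8) from all rows, and round its entries to the nearest multiple of $\eta/4$.
2. Minimize the convex function $A\mapsto\max_{\Sigma\in\mathcal K}r(A;\Sigma,\mathbf 1)$ to accuracy $\epsilon$, subject to $\sum_j\|A_j\|_F\le2\sqrt{\tau_0p/n}$.
3. Draw $k=\lceil p/(n\epsilon)\rceil$ nodes independently, with probabilities proportional to $\|A_j\|_F$. Let $J$ consist of these nodes and $i$. If $A=0$, take $J=\{i\}$.
4. Solve (6) for the subnetwork $J$, using $\hat S_{JJ}$, and apply $\hat A$ to its responses.

Both algorithms project the result onto the unit ball to obtain $\hat w_i$. They output $0$ if $\epsilon$ exceeds a small constant, or if a convex program is not solved within its time budget. Both use polynomially many real arithmetic operations (Appendix A).

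## III. Performance Analysis

We measure accuracy at node $i$ by the risk $R_i(\hat w)=\mathbb E\|\hat w_i-w_i\|^2$. Constants $C$ depend only on $\rho$.

### A. Preliminary

**Definition 1.** The *gain* of $A$ at a given design is
$$\Gamma(A)=\sup\{\|Ay\|^2:\ \|y_j\|^2\le n_j\text{ for all }j\}.$$

Bounded gain is bounded-input bounded-output stability: responses of unit mean square produce a model of bounded norm.

**Definition 2.** A linear rule is *equivariant* if, for all orthogonal $O_1,\dots,O_N,U$, replacing each $X_j$ by $O_jX_jU$ replaces each $A_j$ by $U^\top A_jO_j^\top$.

The rules (3), (4) and $A(\Sigma)$ are equivariant. The next lemma bounds their gains.

**Lemma 1.**

(a) A network flow with horizon $\tau$ has gain at most $\tau/2$ at every design.

(b) Let $\Theta\succ0$ be diagonally dominant, with $p\,h_j(\Theta^{-1})_{jj}\le\rho$ for all $j$. Let $\chi=\max_jh_jn_j/\min_jh_jn_j$. With probability at least $1-1/(Np)$, the rule (3) has gain at most $CL(L+\log\chi)$.

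(c) Among rules with $A_j=0$ for $j\notin J$, the minimizer of $r(\cdot\,;\Sigma,s)$ satisfies $\sum_js_jA_jA_j^\top\preceq(\Sigma_{ii}/p)I$. Its gain is at most $\Sigma_{ii}\sum_{j\in J}n_j/(ps_j)$.

*Proof.* See Appendix B. ∎

The hypothesis in (b) bounds the prior signal-to-noise ratio of one observation. It allows unbounded degrees, edge weights and condition numbers.

### B. Locality

Write $|M|_1=\sum_{j,l}|M_{jl}|$ and
$$\Delta(X)=\max\Big\{\max_j\frac{\|X_j\|_F^2}{n_jp},\ \max_{j\ne l}\frac{\|X_jX_l^\top\|_F}{\sqrt{n_jn_lp}}\Big\}.$$
For our designs, $\Delta$ is of constant order once all $n_j\ge L$ (Lemma 5).

**Theorem 1.** At any design, if $\Gamma(A)\le\tau$, then
$$|M(A)|_1\le2+12\,\tau\,\Delta(X).\tag{9}$$
Moreover, there are weights $v_j\ge0$ and matrices $T_j$ such that
$$A_j=\sqrt{v_j/n_j}\;T_j,\qquad\sum_jv_j\le4\tau,\qquad\sum_jT_jT_j^\top\preceq I_p.\tag{10}$$

*Proof.* See Appendix C. ∎

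A useful estimator must pool at least about $p/n$ nodes, so its risk involves at least about $(p/n)^2$ task covariances. By (9), an error of $\eta$ in every one of them changes the risk by only $O((1+\tau)\eta)$.

### C. Oracle Inequality

**Theorem 2.** In Setting A, for every node $i$, every $\tau\geq 0$ and every equivariant linear rule $A$ with $\Gamma(A)\le\tau$ almost surely, Algorithm 1 satisfies
$$R_i(\hat w)\le R_i(A)+C(1+\tau)\Big(\frac{p\log(Np)}{n^2}\Big)^{1/4},\tag{11}$$
where $C$ is absolute. In particular, (11) holds for every network flow with horizon $\tau$.

*Proof.* See Appendix D. ∎

The leading constant is one, and the algorithm does not depend on $\tau$. For a fixed horizon, the remainder vanishes as soon as $n\gg\sqrt{p\log(Np)}$. The benchmark may be different at each node, so no node gives up accuracy for the benefit of the others.

**Corollary 1.** In Setting A, with $\epsilon=(pL/n^2)^{1/4}$, Algorithm 1 satisfies the following.

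(a) For all $(h,\Theta)$ as in Lemma 1(b),
$$R_i(\hat w)\le R_i(W^{h,\Theta})+CL(L+\log\chi)\,\epsilon.$$

(b) For every equivariant linear rule $A$ that uses only the responses of a set $J$ of nodes with $\sigma_j>0$,
$$R_i(\hat w)\le R_i(A)+C\Big(1+\sum_{j\in J}\frac{n_j}{p\sigma_j^2}\Big)\epsilon.$$

*Proof.* See Appendix D. ∎

Part (b) needs no diagonal dominance. It covers every task covariance on an unknown set of collaborators who together hold $O(p)$ observations with noise of constant order.

### D. Bayes Optimality

Let $\mathrm{mmse}_i$ be the smallest risk of any estimator that sees all the data and knows $\Theta$.

**Theorem 3.** In Setting B, Algorithm 2 satisfies, at every node $i$,
$$R_i(\hat w)\le\mathrm{mmse}_i+C\log^2(Np)\Big(\frac{p\log(Np)}{n^2}\Big)^{1/5}.\tag{12}$$
The bound remains true if the benchmark is also told the common noise $\xi$.

*Proof.* See Appendix E. ∎

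Thus $\sqrt p\,\mathrm{polylog}(Np)$ observations per node remove the cost of not knowing the task relationship. They also remove the cost of the common noise.

### E. The $\sqrt p$ Threshold

Fix $0<a<1/2$, and let $N=p^3$ and $n_0=\lfloor p^a\rfloor$. Give each node $2n_0$ observations with $\Psi_j=I$, and consider two laws.

- Under $P_0$, every task is zero and the noise entries are i.i.d. $N(0,1)$.
- Under $P_1$, a vector $u$ is drawn uniformly from $\{\pm p^{-1/2}\}^p$, and each node joins a hidden group independently with probability $p^{-2}$. Members have $w_j=u/\sqrt2$ and noise variance $1/2$. Other nodes are as under $P_0$.

**Theorem 4.** Let $p\to\infty$.

(a) Suppose an estimator uses $n_0$ observations per node and, for each fixed $\tau$, matches every network flow with horizon $\tau$ up to $o(1)$. Suppose this holds uniformly over nodes and over instances of Setting A with all $\sigma_j^2\le2$. Then, with polynomial overhead, the estimator yields a test between $P_0$ and $P_1$ whose errors vanish.

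(b) Every polynomial $f$ of the data with degree at most $(p/4n_0^2)^{1/3}$ satisfies
$$|\mathbb E_1f-\mathbb E_0f|\le\sqrt{\operatorname{Var}_0(f)/p}.$$

*Proof.* See Appendix F. ∎

Lowering the exponent $1/2$ in the sample size of Theorem 2 would therefore solve a testing problem on which polynomials of degree $p^{\Omega(1)}$ fail. This is the usual low-degree evidence of hardness [18]. It is not a lower bound for all polynomial-time algorithms.

## IV. Illustration

Suppose node $i$ belongs to an unknown group of noiseless sensors. They share a unit vector $w$ and hold $2p$ observations in total. All other tasks are orthogonal to $w$.

Within the group, the estimates $X_j^\top y_j/n_j$ are independent, with mean $w$ and total variance $(p+1)/n_j$. Every fixed scalar combination of the nodes' estimates therefore has risk at least
$$\min_c\{(1-c)^2+c^2/2\}=1/3,$$
even if the group is known.

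Now take the flow on the complete graph of the group, and let the edge weights grow. As in Appendix F, it converges to gradient flow on the pooled data. The least eigenvalue of the pooled sample covariance tends to $\lambda=(1-2^{-1/2})^2$, so the risk is at most $e^{-2\lambda\tau}+o(1)$. By Theorem 2, the risk of Algorithm 1 tends to zero when $n/\sqrt{pL}\to\infty$.

## V. Conclusion

Choosing the least favorable task covariance makes the outer problem of MTL convex. With about $\sqrt p$ observations per node, it delivers the accuracy of the best task graph at every node.

The results have limits. The designs are centered Gaussian with known covariances. The messenger needs the nodes' regression statistics as well as their models, so we make no claim about communication cost or privacy. We have not shown that the exponents $1/4$ and $1/5$ are optimal, and Theorem 4 concerns Setting A only.

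## VI. Appendix

### A. Preliminary

We use standard $\chi^2$, Hanson–Wright and Gaussian matrix norm bounds [19], together with two further facts.

*Gaussian norms* [19]. If $Z\sim N(0,V)$, then $\|Z\|\le\sqrt{\operatorname{tr}V}+\sqrt{2\|V\|x}$ with probability at least $1-e^{-x}$.

*Matrix Chernoff* [20]. Let $Y_a\succeq0$ be independent $d\times d$ matrices with $\|Y_a\|\le b$ and $\sum_a\mathbb EY_a=I$. Then $\sum_aY_a\succeq I/2$ with probability at least $1-de^{-1/(8b)}$.

**Lemma 2.** Let $\Psi_j=I$, and let $W$ and $e$ be fixed. Every equivariant rule satisfies $R_i(A)=\mathbb E\,r(A;S,\sigma^2)$, where $\sigma_j^2=\|e_j\|^2/n_j$.

*Proof.* Replace $X_j$ by $O_jX_jU$, with independent Haar matrices. This preserves the law of the designs, and the error becomes
$$U^\top\Big(\sum_jB_jUw_j+\sum_jA_jO_j^\top e_j\Big).$$
Average its squared norm using $\mathbb E\,Uw_lw_j^\top U^\top=(S_{jl}/p)I$, $\mathbb EO_j=0$ and $\mathbb E\,O_j^\top e_je_j^\top O_j=\sigma_j^2I$. ∎

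**Lemma 3.** If (7) holds, then for every $\Sigma\in\mathcal K$ and every $A$,
$$r(\hat A;\Sigma,s)\le r(A;\Sigma,s)+2\eta|M(A)|_1+\epsilon.$$

*Proof.* By (7) and the optimality of $\hat A$ at $\hat\Sigma$,
$$r(\hat A;\Sigma,s)\le r(\hat A;\hat\Sigma,s)+\epsilon\le r(A;\hat\Sigma,s)+\epsilon.$$
The entries of $\hat\Sigma$ and $\Sigma$ differ by at most $2\eta$. ∎

*Running time.* On the good events below, some $\Sigma_0\succeq0$ is within $\eta/2$ of $\hat S$ entrywise. Then $\mathcal K$ contains the Frobenius ball of radius $\eta/4$ around $\Sigma_0+\eta I/4$, and has diameter $d\le2N\eta$.

Since $s_j\ge\eta$, the first two derivatives of $\phi$ on $\mathcal K$ are bounded by a polynomial $\beta$ in $N$, $1/\eta$, $\|\hat S\|_F$ and $\sum_j\|X_j\|_F^2$. A point that violates (7) can be improved along a segment by at least $\min\{\epsilon/2,\epsilon^2/(2\beta d^2)\}$. The ellipsoid method [21] therefore finds a point satisfying (7) in polynomial time.

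This deterministic method sees the designs only through $\phi$, its gradient and $\beta$. All three are invariant under $X_j\mapsto O_jX_jU$, so $\hat A$ is equivariant for given $(\hat S,s)$. Step 2 of Algorithm 2 is a convex program over a norm ball, with an objective evaluated by a semidefinite program over $\mathcal K$. It also takes polynomial time [21].

**Lemma 4.** Fix $W$ with $\|w_j\|\le1$, and fix the pilot noise vectors $e_j^0$. Put $t_j=\|e_j^0\|^2/m_j$. Suppose $m\le m_j/(1+t_j)$ for all $j$, and $\sqrt{pL}\le m\le p$. With probability at least $1-1/p$, for all $j,l$,
$$|\hat S_{jl}-S_{jl}|\le C\sqrt{pL}/m,\qquad|\nu_j-w_j^\top\Psi_jw_j-t_j|\le C\sqrt{L/m}.$$

*Proof.* Write $X_j^0=\tilde X_j\Psi_j^{1/2}$ and $\Psi_j^{1/2}w_j=\theta_ju_j$, with $\|u_j\|=1$. Let $x_j=\tilde X_ju_j$. The response $y_j^0=\theta_jx_j+e_j^0$ is independent of $\tilde X_j(I-u_ju_j^\top)$. Hence there are independent $\zeta_j\sim N(0,I_p)$ such that
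$$g_j=w_j+\Psi_j^{-1/2}(a_ju_j+b_j\zeta_j),$$
where $b_j=\sqrt{\nu_j/m_j}$ and $a_j=x_j^\top y_j^0/m_j-\theta_j-b_ju_j^\top\zeta_j$.

Note that $L\le m\le p$. Put $K_{jl}=\Psi_j^{-1/2}\Psi_l^{-1/2}$. A union bound gives, with probability at least $1-1/p$ and for all $j,l$,
$$\big|\|x_j\|^2/m_j-1\big|\le C\sqrt{L/m_j},\qquad|x_j^\top e_j^0|\le C\sqrt L\,\|e_j^0\|,$$
$$|u_j^\top\zeta_j|+|u_j^\top K_{jl}\zeta_l|\le C\sqrt L,\qquad|\zeta_j^\top K_{jl}\zeta_l-\delta_{jl}\operatorname{tr}\Psi_j^{-1}|\le C\sqrt{pL}.$$
The first two bounds give the claim about $\nu_j$, and hence $b_j^2\le C/m$. It follows that $|a_j|\le C\sqrt{L/m}$. Expanding (8) gives
$$|\hat S_{jl}-S_{jl}|\le C\sqrt{L/m}+C\sqrt{pL}/m.$$
The second term dominates because $m\le p$. ∎

**Lemma 5.** If all $n_j\ge L$, then $\mathbb E\Delta\le C$ and $\mathbb P(\Delta>C)\le1/p$.

*Proof.* For fixed $K\neq0$, the ratio $\|X_jK\|_F^2/(n_j\operatorname{tr}K^\top\Psi_jK)$ is a convex combination of $\chi^2_{n_j}/n_j$ variables. By Jensen's inequality it obeys their Chernoff bound, so it exceeds $t\ge4$ with probability at most $e^{-n_jt/8}$. Apply this with $K=I$ and, conditionally, with $K=X_l^\top$. We obtain $\mathbb P(\Delta>\rho t)\le N^2e^{-Lt/8}$, which gives both claims. ∎

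### B. Proof of Lemma 1

*Part (a).* Suppose $\|y_j\|^2\le n_j$ for all $j$. At any time, let $j$ maximize $\|z_j\|$. Diagonal dominance gives $\sum_lQ_{jl}z_j^\top z_l\ge0$. Therefore
$$\frac{d}{dt}\|z_j\|^2\le\frac{2\mu_j}{n_j}(X_jz_j)^\top(y_j-X_jz_j)\le\frac{\|y_j\|^2}{2n_j}\le\frac12.$$
The absolutely continuous function $\max_j\|z_j(t)\|^2$ is thus at most $t/2$.

*Part (b).* Define the block-diagonal matrices
$$X=\operatorname{diag}(X_j),\qquad h=\operatorname{diag}(h_jI_{n_j}),\qquad D=\operatorname{diag}(h_jn_jI_p),$$
and let $H=X^\top hX+\Theta\otimes I$. We first bound $H$ from below.

Write each row of $X_j$ as $x=\Psi_j^{1/2}\zeta$, and keep it only if $\|\zeta\|^2\le6p$. Since $\mathbb E\|\zeta\|^4\le3p^2$, symmetry gives $\mathbb E[\zeta\zeta^\top;\|\zeta\|^2\le6p]\succeq I/2$.

Put $\alpha=1/(96\rho^2L)$. Let $Y$ be $\Theta\otimes I$ plus $\alpha$ times the contribution of the kept rows to $X^\top hX$. Then
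$$H\succeq Y,\qquad\mathbb EY\succeq\Theta\otimes I+\frac{\alpha}{2\rho}D.$$
After conjugation by $(\mathbb EY)^{-1/2}$, a kept row contributes a matrix of norm at most $\alpha h_j\|x\|^2(\Theta^{-1})_{jj}\le6\alpha\rho^2$. The deterministic term can be split into equally small pieces. Matrix Chernoff gives
$$H\succeq\kappa D,\qquad\kappa=\alpha/(4\rho),$$
except with probability $Npe^{-2L}=1/(Np)$.

Take the flow with $\mu_j=1$ and $Q=\operatorname{diag}(h_jn_j)^{-1}\Theta$. In stacked form it is $\dot z=D^{-1}(X^\top hy-Hz)$, and its equilibrium $z^\infty$ is (3). With $G=D^{-1/2}HD^{-1/2}\succeq\kappa I$,
$$z^\infty-z(t)=D^{-1/2}e^{-tG}G^{-1/2}\big[G^{-1/2}D^{-1/2}X^\top h^{1/2}\big]h^{1/2}y.$$
The bracket has norm at most one, because $X^\top hX\preceq H$. If $\|y_j\|^2\le n_j$ for all $j$, then
$$\|z^\infty-z(t)\|^2\le N\chi\kappa^{-1}e^{-2\kappa t}.$$
The right side equals one at $t=(2\kappa)^{-1}\log(N\chi/\kappa)$. By part (a), the gain is at most $t+2\le CL(L+\log\chi)$.

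*Part (c).* The minimizer is the posterior mean of $w_i$, given the responses in $J$, in the Gaussian model described after (5). Its error covariance is at most the prior covariance $(\Sigma_{ii}/p)I$. It is at least the noise contribution $\sum_js_jA_jA_j^\top$. This proves the first claim, which implies
$$\|Ay\|^2\le\frac{\Sigma_{ii}}p\sum_{j\in J}\|y_j\|^2/s_j.\qquad∎$$

### C. Proof of Theorem 1

If $\tau=0$, then $A=0$ and the claims are immediate. Otherwise, put $\tilde A_j=\sqrt{n_j}A_j$. By duality, the gain bound says that
$$\sum_j\|\tilde A_j^\top\omega\|\le\sqrt\tau\,\|\omega\|\quad\text{for all }\omega\in\mathbb R^p.\tag{13}$$

*Factorization.* A centered Gaussian vector $Z$ has $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. Hölder's inequality then gives $\mathbb E\|Z\|^2\le3(\mathbb E\|Z\|)^2$. Let $V\succeq0$ have trace one, and average (13) over $\omega\sim N(0,V)$. This yields
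$$\sum_j\big(\operatorname{tr}V\tilde A_j\tilde A_j^\top\big)^{1/2}\le\sqrt{3\tau}.$$
Let $q$ range over strictly positive probability vectors. The function $\sum_j\operatorname{tr}(V\tilde A_j\tilde A_j^\top)/q_j$ is convex in $q$ and linear in $V$, and $V$ ranges over a compact convex set. By Sion's minimax theorem,
$$\inf_q\Big\|\sum_j\frac{\tilde A_j\tilde A_j^\top}{q_j}\Big\|=\max_V\Big(\sum_j\big(\operatorname{tr}V\tilde A_j\tilde A_j^\top\big)^{1/2}\Big)^2\le3\tau.$$
Choose $q$ for which the norm is at most $4\tau$. Then $v_j=4\tau q_j$ and $T_j=\tilde A_j/\sqrt{v_j}$ satisfy (10).

*Entrywise bound.* Let $T=[T_1,\dots,T_N]$. It has $p$ rows and norm at most one, so $\|T\|_F^2\le p$ and $\|T^\top T\|_F^2\le p$.

Put $Z_j=\sqrt{v_j/n_j}\,X_j$ and $F_j=A_jX_j=T_jZ_j$. By the definition of $\Delta$,
$$\sum_j\|Z_j\|_F^2\le4\tau p\Delta,\qquad\sum_{j\ne l}\|Z_lZ_j^\top\|_F^2\le(4\tau\Delta)^2p.$$
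Expanding (5) gives
$$p|M(A)|_1\le p+2\sum_j|\operatorname{tr}F_j|+\sum_j\|F_j\|_F^2+\sum_{j\ne l}|\operatorname{tr}F_j^\top F_l|.$$
The second term is at most $\|T\|_F^2+\sum_j\|Z_j\|_F^2\le p+4\tau p\Delta$. The third is at most $4\tau p\Delta$, since $\|T_j\|\le1$. For the fourth, Cauchy–Schwarz gives
$$\sum_{j\ne l}|\operatorname{tr}(T_j^\top T_l\,Z_lZ_j^\top)|\le\|T^\top T\|_F\Big(\sum_{j\ne l}\|Z_lZ_j^\top\|_F^2\Big)^{1/2}\le4\tau p\Delta.$$
Adding the four terms proves (9). ∎

### D. Proofs of Theorem 2 and Corollary 1

The loss of the algorithm is at most $4$. We may therefore assume that $R_i(A)\le4$ and that $\epsilon$ is small. Since $n\le p$, we have $\epsilon^4n\ge L$ and $\epsilon\ge p^{-1/4}$. In particular,
$$L/\epsilon^2\le m_j\le2\epsilon n_j\le n_j/2.$$
Superscripts $0$ and $1$ denote pilot and working rows.

*Step 1: the pilot.* After the rotation, each noise vector is uniform on its sphere. The rotated designs are standard Gaussian and independent of the rotated noise. By $\chi^2$ bounds, with probability at least $1-1/p$, both $t_j$ and
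$$s_j^*:=\|e_j^1\|^2/(n_j-m_j)$$
equal $\sigma_j^2(1\pm C\epsilon)$ for all $j$.

Apply Lemma 4 with $m=\epsilon n/2$, so that $\sqrt{pL}/m=2\epsilon$. It gives
$$|\nu_j-\hat S_{jj}-s_j^*|\le C\epsilon(1+\sigma_j^2),\qquad\tfrac12\le\frac{1+\nu_j}{1+\sigma_j^2}\le3.$$
For large $C_0$, we obtain an event $\mathcal E$ of probability at least $1-2/p$ on which
$$|\hat S_{jl}-S_{jl}|\le\eta/2,\qquad s_j^*\le s_j\le\sigma_j^2+C\epsilon(1+\sigma_j^2).\tag{14}$$

Condition on the pilot designs and on all the rotated noise. This fixes $\mathcal E$, $\hat S$ and $s$. The working designs are still standard Gaussian, and $\hat A$ is equivariant in them. Lemma 2 and (14) give
$$R_i(\hat w)\le\mathbb E[\mathbf 1_{\mathcal E}\,r(\hat A;S,s)]+8/p.\tag{15}$$

*Step 2: a competitor that uses only working responses.* Complete the working design to a full design $\bar X$ with fresh Gaussian rows, and evaluate $A$ at $\bar X$. Let $D_j$ be diagonal, with entries $0$ on the fresh rows and $n_j/(n_j-m_j)$ on the working rows. Let $A_j'$ consist of the working columns of $A_jD_j$.

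As a rule for the working rows, $A'$ has gain at most $2\tau$. Theorem 1 and Lemma 5 give
$$\mathbb E|M(A')|_1\le C(1+\tau).\tag{16}$$
By (10), every column of $A_j$ has squared norm at most $v_j/n_j$. Hence $\sum_j\|A_j\|_F^2\le4\tau$. Lemma 2 gives $\mathbb E\sum_j\sigma_j^2\|A_j\|_F^2\le R_i(A)\le4$. Since $\|A_j'\|_F\le2\|A_j\|_F$,
$$\mathbb E\sum_j(1+\sigma_j^2)\|A_j'\|_F^2\le C(1+\tau).\tag{17}$$

*Step 3: the cost of the missing rows.* The rule $A$ is equivariant under row permutations. In computing $\mathbb E\,r(A';S,\sigma^2)$, we may therefore place the zeros of each $D_j$ uniformly at random, independently across nodes. Then $\mathbb ED_j=I$, and the diagonal of $D_j$ has covariance
$$\frac{m_j}{n_j-m_j}\cdot\frac{n_j}{n_j-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{n_j}\Big)\preceq8\epsilon I.$$
Average over the $D_j$ with $\bar X$ fixed. The off-diagonal entries of $M(A')$ average to those of $M(A)$. The column bound from Step 2 gives
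$$\mathbb E_DM(A')_{jj}\le M(A)_{jj}+\frac{8\epsilon v_j}{pn_j}\|\bar X_j\|_F^2\le M(A)_{jj}+8\epsilon v_j\Delta(\bar X).$$
Also, $\mathbb E_D\|A_j'\|_F^2\le(1+8\epsilon)\|A_j\|_F^2$. Using $S_{jj}\le1$ and Lemmas 2 and 5, we conclude that
$$\mathbb E\,r(A';S,\sigma^2)\le R_i(A)+C(1+\tau)\epsilon.\tag{18}$$

*Step 4: comparison.* On $\mathcal E$ we have $S\in\mathcal K$. Lemma 3 and (14) give
$$r(\hat A;S,s)\le r(A';S,\sigma^2)+C\epsilon\sum_j(1+\sigma_j^2)\|A_j'\|_F^2+2\eta|M(A')|_1+\epsilon.$$
The right side is nonnegative everywhere. Taking expectations and using (15)–(18) proves (11). Lemma 1(a) gives the statement about flows. ∎

*Proof of Corollary 1.* For (a), replace the rule (3) by zero whenever its gain exceeds the bound in Lemma 1(b). The gain is invariant under the rotations in Definition 2, so the new rule is equivariant. Its risk is larger by at most $1/(Np)$. Now apply Theorem 2.

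For (b), Lemma 2 shows that the best equivariant rule on $J$ is the minimizer of $r(\cdot\,;S,\sigma^2)$. Apply Lemma 1(c) and Theorem 2. ∎

### E. Proof of Theorem 3

We may assume that $\epsilon$ is small. Note that $L\le\epsilon^5n\le\epsilon^5p$.

Let $y_j^\circ=X_jw_j+\varepsilon_j$ be the responses without common noise. Write $r^*(A)=r(A;\Sigma^*,\mathbf 1)$. Let $r_J$ be its minimum over rules supported on $J$, and let $r_{\rm all}$ be its unrestricted minimum. Then $r_J\le1/2$. Moreover, $\mathbb Er_{\rm all}$ is the Bayes risk when $\xi$ is revealed, so $\mathbb Er_{\rm all}\le\mathrm{mmse}_i$.

*Step 1: the designs.* With probability at least $1-C/p$, the following three statements hold.

- $\Delta\le C$, by Lemma 5.
- The unrestricted minimizer $A^*$ of $r^*$ has gain at most $\tau_0$, by Lemma 1(b) with $h_j=1$.
- For every set $J$, the stacked design satisfies $\|X_J\|^2\le C(p+n|J|)$. This follows from the Gaussian matrix norm bound and a union bound over the at most $N^{|J|}$ sets of each size, since $L\le n$.

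*Step 2: the covariance estimate.* With probability at least $1-C/p$, for all $j,l$,
$$\|w_j\|\le1,\qquad\|\varepsilon_j\|^2\le2n,\qquad|S_{jl}-\Sigma^*_{jl}|\le C\sqrt{L/p}.$$
Lemma 4 then applies to $y^\circ$ with $m=n/3$. It also gives $\nu_j\le C$ and $\|g_j\|^2\le Cp/n$ for those responses.

The algorithm uses $(I-\Pi)y=y^\circ+d$, where $d=-\Pi y^\circ$. Given $W$ alone, the entries of $y^\circ$ are independent centered Gaussians with variance at most $1+\rho$. Thus $\operatorname{Cov}(d_j\mid W)\preceq(1+\rho)\Pi_{jj}$. By (2), with probability at least $1-1/p$,
$$\|d_j\|^2\le CLn/p\quad\text{for all }j.\tag{19}$$
Adding $d$ changes $g_j$ by at most $C\sqrt{L/n}$, and $\nu_j$ by at most $C\sqrt{L/p}$. It therefore changes each entry of (8) by at most $C\sqrt{pL}/n=C\epsilon^{5/2}$. For large $C_0$, the rounded estimate is within $\eta/2$ of $\Sigma^*$, so $\Sigma^*\in\mathcal K$.

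*Step 3: the selected nodes suffice.* Work on the events above. By (10) and Cauchy–Schwarz,
$$\sum_j\|A_j^*\|_F\le2\sqrt{\tau_0p/n}.$$
So $A^*$ is feasible in step 2 of the algorithm. By (9), the matrices $A$ found there satisfy
$$r^*(A)\le r_{\rm all}+2\eta|M(A^*)|_1+\epsilon\le r_{\rm all}+C\tau_0\epsilon.$$

Let $\pi_j$ be the sampling probabilities. Multiply $A_j$ by the number of times $j$ is drawn, divided by $k\pi_j$. This gives a rule supported on $J$ whose mean over the draws is $A$. Since $r^*$ is quadratic, the expected increase in $r^*$ is at most
$$\frac1k\sum_{j:\pi_j>0}\frac{\Sigma^*_{jj}\|A_jX_j\|_F^2/p+\|A_j\|_F^2}{\pi_j}\le\frac Ck\Big(\sum_j\|A_j\|_F\Big)^2\le C\tau_0\epsilon.$$
Here we used $\|X_j\|^2\le Cp$. Therefore
$$\mathbb E_J\,r_J\le r_{\rm all}+C\tau_0\epsilon.\tag{20}$$

By Lemma 1(c), the rule attaining $r_J$ has gain at most $n|J|/p\le C/\epsilon$. Apply Theorem 1 and Lemma 3 on the subnetwork $J$. The final rule satisfies
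$$r^*(\hat A)\le r_J+C\eta/\epsilon+\epsilon\le r_J+C\epsilon.\tag{21}$$

*Step 4: reuse of the data.* The rule $\hat A$ depends on $W$ and the noise, so (21) does not yet bound its error. Fix designs satisfying Step 1. Then $\hat A$ is determined by $J$ and the rounded matrix $\hat S_{JJ}$.

Consider all candidates with $i\in J$, $|J|\le k+1$ and rounded entries in $[-2,2]$. Since $1/\eta\le\sqrt p$, their number is at most $e^{Ck^2L}$. Also, $k^2L\le4p\epsilon^3$. By Lemma 1(c), each candidate rule has $\|A\|^2\le3/p$.

Given the designs,
$$\operatorname{Cov}(y_J^\circ)=I+p^{-1}[\Sigma^*_{jl}X_jX_l^\top]_{j,l\in J}.$$
Schur's inequality states that $\|P\circ K\|\le\max_aP_{aa}\|K\|$ for $P\succeq0$. It bounds the norm of this covariance by $1+\|X_J\|^2/p\le C/\epsilon$.

For a fixed candidate, the error $Ay^\circ-w_i$ is thus a centered Gaussian vector. Its covariance has trace $r^*(A)$ and norm at most $C/(p\epsilon)$. Apply the Gaussian norm bound with $x=Cp\epsilon^3$ and take a union bound. With probability at least $1-1/p$, every candidate satisfies
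$$\|Ay^\circ-w_i\|\le\sqrt{r^*(A)}+C\epsilon.\tag{22}$$

*Step 5: conclusion.* Let $\mathcal E$ be the intersection of the events in Steps 1, 2 and 4. It does not depend on the draws of $J$, and $\mathbb P(\mathcal E^c)\le C/p$. On $\mathcal E$, the rule $\hat A$ is a candidate, and (19) gives
$$\|\hat Ad\|^2\le\frac3p\,(k+1)\,\frac{CLn}{p}\le C\epsilon^4.$$
Together with (21) and (22), this gives $\|\hat w_i-w_i\|^2\le r_J+C\epsilon$ on $\mathcal E$.

Outside $\mathcal E$, the loss is at most $(1+\|w_i\|)^2$. By Cauchy–Schwarz, that event contributes at most $Cp^{-1/2}\le C\epsilon$ to the risk. Averaging and using (20), we obtain
$$R_i(\hat w)\le\mathbb Er_{\rm all}+C\tau_0\epsilon,$$
which proves (12). ∎

### F. Proof of Theorem 4

*Part (a).* Under $P_1$, with probability tending to one, the hidden group $J$ has at least $p/2$ members and all $\sigma_j^2\le2$. Condition on $J$, $u$ and the noise, and write $w=u/\sqrt2$.

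Consider the flow with $\mu_j=1$ on $J$, in which $Q$ is $\beta$ times the Laplacian of the complete graph on $J$. As $\beta\to\infty$, its solution on $J$ converges to that of the flow restricted to consensus states,
$$\dot z=X_J^\top(y_J-X_Jz)/(n_0|J|).$$
The risks converge as well, by Lemma 1(a) and dominated convergence.

Since $n_0|J|\gg p$, the pooled sample covariance tends to $I$ in operator norm, in probability. The squared error without noise therefore tends to $e^{-2\tau}/2$. The noise term has mean square at most $2\tau^2p/(n_0|J|)=o(1)$. As $\tau$ is arbitrary, the assumed estimator has risk $o(1)$ at the first member of $J$.

Run the estimator on the first $n_0$ observations of each node, and project its outputs onto the unit ball. On the remaining observations $(X_j',y_j')$, compute
$$U_j=\hat w_j^\top X_j'^\top y_j'/n_0.$$
Under $P_0$, Bernstein's inequality gives $\max_j|U_j|\to0$ in probability, because $n_0\gg\log N$. Under $P_1$, the statistic of the first member of $J$ tends to $\|w\|^2=1/2$. Rejecting $P_0$ when $\max_jU_j>1/4$ gives the test.

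*Part (b).* Let $\mathsf h_d$ be the orthonormal Hermite polynomials. By Mehler's formula, one observation $(x,y)$ of a group member has likelihood ratio
$$\sum_{d\ge0}2^{-d/2}\,\mathsf h_d(u^\top x)\,\mathsf h_d(y).$$
Take independent copies $(u,J)$ and $(u',J')$. The overlap $K=|J\cap J'|$ is binomial with mean $1/p$. The full likelihood ratio has only even-degree components. By orthogonality, its component of degree $2d$, for $d\geq1$, has squared $L^2(P_0)$ norm
$$\mathbb E\Big[\binom{2n_0K+d-1}{d}\Big(\frac{u^\top u'}2\Big)^d\Big].$$
The binomial coefficient is at most $(2n_0K)^d$. Expanding in factorial moments gives $\mathbb EK^d\le d^d/p$. Also, $0\le\mathbb E(u^\top u')^d\le(d/p)^{d/2}$.

The squared norm is therefore at most $p^{-1}(n_0d^{3/2}/\sqrt p)^d$. For $d\le(p/4n_0^2)^{1/3}$, this is at most $2^{-d}/p$. Summing over $d$ and applying Cauchy–Schwarz to $f-\mathbb E_0f$ proves the claim. ∎
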